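\documentclass{article}
\usepackage[margin=1.4in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Iin}{\I_{\textnormal{in}}}
\newcommand{\Iout}{\I_{\textnormal{out}}}
\newcommand{\act}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\opt}{\textsf{Opt}}
\newcommand{\look}{\textnormal{\textsf{Lookahead}}}
\DeclareMathOperator{\E}{\mathbf{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Approximating the Profit of Submodular Stochastic Probing with Demand Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{Stochastic Probing with Prices (SPP)} we pay to learn whether an element is active, must keep it if it is, and maximize a submodular value minus the total payment. This profit is hard to approximate even when nothing is random, so earlier work gives bi-criteria guarantees. We ask how much harder the uncertainty makes the problem. That is, we grant an exact solver for the deterministic problem (a \emph{demand oracle}) and approximate the profit itself.

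Suppose we may choose the order of the probes and there is no outer constraint on the probed set. For every normalized submodular function on $n$ elements and every downward-closed constraint on the solution, $2n$ demand queries then suffice to earn a $(1-o(1))\ln\ln n/\ln n$ fraction of the optimal profit. This is tight, including the leading constant: improving it by a factor $1+\eps$ takes $2^{n^{\Omega(\eps)}}$ queries.

The same strategy yields polylogarithmic approximations in random and in obliviously adversarial order. It also gives a $(1-o(1))\ln\ln n/\ln n$-approximation in the Price of Information model, with a submodular set term and finitely supported values, from any exact algorithm, frugal or not. Among outer constraints, a bound on the number of probes costs a constant factor, while a partition matroid can force a polynomial loss.
\end{abstract}

\section{Introduction}

A shopper faces two difficulties. It is hard to decide which goods are worth their price, and it is costly to find out which of them are in stock. The first difficulty is so severe that, in the worst case, it hides the second. In this paper we give the shopper a perfect adviser for the first problem and measure what is left. In the basic setting, what is left is a factor of $(1+o(1))\ln n/\ln\ln n$.

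\subsection{Problem Formulation}

We use the model of Chugg and Maehara~\cite{CM}. There is a set $\N$ of $n$ elements and two downward-closed families $\Iin,\Iout\subseteq 2^\N$. Element $e$ belongs to the \emph{active} set $\act$ independently with probability $p_e>0$. Probing $e$ costs $\Delta_e\ge0$ and reveals whether $e\in\act$. If $P$ is the set probed so far, the solution is $S=P\cap\act$, and we may probe $e$ only if $P+e\in\Iout$ and $S+e\in\Iin$. The \emph{profit} of a strategy is
\[
\E\Big[f(S)-\sum_{e\in P}\Delta_e\Big].
\]
Throughout, $f:2^\N\to\R$ is submodular and normalized, meaning $f(\emptyset)=0$. It need not be monotone or non-negative.

In \emph{offline} SPP the strategy chooses the order of its probes. In \emph{online} SPP the instance is known in advance, but the elements arrive one by one and can be probed only on arrival. The order is either uniformly \emph{random} or \emph{adversarial}. An adversarial order is hidden from the strategy and is fixed before any randomness is drawn. Let $\opt$ be the largest profit of an adaptive offline strategy. An \emph{$\alpha$-approximation} is a strategy with profit at least $\alpha\cdot\opt$.

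\begin{definition}
A \emph{demand query} specifies a vector $q\in\R^\N$, with entries of either sign, and receives a set maximizing $f(S)-\sum_{e\in S}q_e$ over $S\in\Iin\cap\Iout$. Ties are broken arbitrarily.
\end{definition}

Thus a demand query solves the problem in which every element is known to be active. We also allow value queries to $f$ and membership queries to the constraints. The word \emph{query} refers to any of these three, and never to a probe.

\subsection{Stochastic Probing}

Gupta and Nagarajan~\cite{GN} introduced the model without prices. Adamczyk et al.~\cite{ASW} studied submodular objectives, and Feldman et al.~\cite{FSZ} studied online arrivals. Chugg and Maehara~\cite{CM} added prices and showed that they can be absorbed into the weights when $f$ is modular.

For submodular $f$ they point to the hardness of maximum facility location~\cite{FIMN} and turn to bi-criteria guarantees, which compare the profit with $\alpha$ times the optimal strategy's value minus $\beta$ times its cost. When $\alpha<\beta$, such a guarantee says nothing about instances with a thin margin. For general submodular $f$ we know of no earlier approximation to the profit, with or without demand queries, beyond the factor $1/n$ earned by the best single probe.

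\subsection{Price of Information}

In Singla's \emph{Price of Information (PoI)} model~\cite{Sin}, which generalizes Weitzman's problem~\cite{Wei}, paying $\Delta_e\ge0$ opens box $e$ and reveals an independent value $X_e$. After opening a set $P$ we select $I\subseteq P$ from a downward-closed family $\I$. The utility is
\[
h(I)+\sum_{e\in I}X_e-\sum_{e\in P}\Delta_e
\]
for a fixed set function $h$. Singla shows that a \emph{frugal}, or greedy-like, algorithm for the deterministic problem keeps its ratio in this model. The theorem does not apply to other algorithms, even exact ones. See Choi~\cite{Cho} for the connection between index rules and gross substitutes.

\subsection{Prophet Inequalities}

The closest techniques come from prophet inequalities for arbitrary downward-closed constraints. For additive $0/1$ values, Rubinstein~\cite{Rub} obtained the ratio $O(\log n)$, and an example of Babaioff et al.~\cite{BIK} gives the lower bound $\Omega(\log n/\log\log n)$. Rubinstein and Singla gave polylogarithmic ratios for monotone subadditive functions~\cite{RS17}. They later studied unequal values and identified the principle that large decisions should be made first~\cite{RS26}. Zhang~\cite{Zha} gives tight bounds for downward-closed prophet and secretary problems.

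We do not claim the rate $\log n/\log\log n$ as new for additive values against a prophet. Our problem differs in three ways. The objective has mixed sign and is not additive. The strategy must run in polynomial time. Finally, a lower bound must hold against the best \emph{strategy}, which is a weaker benchmark than the prophet.

\subsection{Our Results}

For $\kappa\ge1$ define
\[
\rho(\kappa)=\min_{\lambda>1}\frac{e^\lambda-1+\ln\kappa}{\lambda-1}.
\]
Taking $e^\lambda=\ln\kappa/\ln\ln\kappa$ shows that $\rho(\kappa)\le(1+o(1))\ln\kappa/\ln\ln\kappa$. Our main result is the following pair of theorems.

\begin{theorem}\label{thm:offline}
Let $\Iin$ be any downward-closed family and let $\Iout=2^\N$. There is a randomized polynomial-time $1/\rho(n)$-approximation to offline submodular SPP that makes at most $2n$ demand queries.
\end{theorem}

\begin{theorem}\label{thm:lower}
Fix $\eps\in(0,1)$ and let $n$ be large. No randomized strategy making at most $2^{n^{\eps/3}}$ queries is a $(1+\eps)\ln\ln n/\ln n$-approximation to offline submodular SPP. This holds even if $f$ is monotone, $\Iin=\Iout=2^\N$, and all elements have the same price and the same activation probability.
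\end{theorem}

The strategy adapts to both online settings. By Theorem~\ref{thm:lower}, the random-order bound below is optimal up to a factor $O(\log\log n)$. We do not know the optimal adversarial bound.

\begin{theorem}\label{thm:online}
Let $\Iin$ be any downward-closed family and let $\Iout=2^\N$. With demand queries, online submodular SPP has a polynomial-time $\Omega(1/\log n)$-approximation in random order and a polynomial-time $\Omega((\log\log n)^2/\log^3n)$-approximation in obliviously adversarial order.
\end{theorem}

For exact algorithms, it also removes frugality from Singla's theorem at a logarithmic loss. For example, the next theorem applies to independent sets in perfect graphs~\cite{GLS}.

\begin{theorem}\label{thm:poi}
Consider a PoI instance with $n$ boxes, explicitly given finitely supported values, and a normalized submodular $h$. Given an oracle that exactly maximizes $h(I)+\sum_{e\in I}y_e$ over $I\in\I$ for any $y\in\R^n$, there is a polynomial-time $(1-o(1))\ln\ln n/\ln n$-approximation to the optimal expected utility.
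\end{theorem}

Lastly, some restriction on the outer constraint is necessary.

\begin{theorem}\label{thm:outer}
Consider offline submodular SPP with demand queries and an arbitrary downward-closed $\Iin$.
\begin{enumerate}
\item[(a)] If $\Iout$ is a cardinality constraint, there is a polynomial-time $1/(16\rho(n))$-approximation.
\item[(b)] If $\Iout$ may be a partition matroid with capacities, then for every $\eps\in(0,1/4)$ and infinitely many $n$, an $n^{\eps-1/4}$-approximation needs more than $2^{n^{\eps/3}}$ queries.
\end{enumerate}
\end{theorem}

All of our upper bounds use an exact oracle. We leave open whether an approximate one suffices.

\subsection{Proof Techniques}

The strategy draws one imaginary active set, the \emph{scenario}, and keeps it for the whole run. It probes an element if that element would improve the best completion of the current solution within the scenario. Measuring an element against an independent sample goes back to Kleinberg and Weinberg~\cite{KW}, who average over the sample. We do not average.

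A telescoping identity shows that the strategy loses value only when an element of the scenario is passed over, and gains value when a real element is accepted. The two would cancel in expectation if the solution were independent of the scenario. It is not, since it was chosen to fit the scenario.

We bound this overfitting in two steps. For a \emph{fixed} solution, the losses are controlled by a supermartingale that runs backwards in time. We then sum over all solutions with weights that decay in their size, as in an Occam bound~\cite{BEHW}, and pay $\ln n$ for each accepted element. Following the principle of~\cite{RS26}, we treat elements in decreasing order of marginal profit. Losses larger than $u$ can then be blamed only on accepted elements that earned more than $u$.

For the lower bound, we hide a good strategy behind a random family of sets that win almost every demand query but cannot be collected by probing.

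\section{Preliminaries}

Write $x^+=\max\{x,0\}$, $g(e)=g(\{e\})$ and $g_S(T)=g(S\cup T)-g(S)$.

\subsection{The Net Value}

Call $g:2^\N\to\R\cup\{-\infty\}$ \emph{diminishing} if $g(\emptyset)=0$, the \emph{feasible} sets (those of finite value) form a downward-closed family, and $g_T(e)\le g_S(e)$ whenever $S\subseteq T$, $T$ is feasible and $e\notin T$. Summing marginals gives $g_S(T)\le g(T)$ for $S$ feasible and $T$ disjoint from $S$. Likewise, if $S'$ keeps each element of a feasible set $S$ independently with probability $a$, then
\begin{equation}\label{eq:sample}
\E g(S')\ge a\,g(S).
\end{equation}

The \emph{prophet value} of $g$ is $\Pi=\E\max_{T\subseteq R}g(T)$, where $R$ contains each $e$ independently with probability $p_e$. With $v=\max_e p_eg(e)^+$ we have
\begin{equation}\label{eq:v}
v\le\Pi\le\sum_e p_eg(e)^+\le nv .
\end{equation}

The \emph{net value} of an SPP instance is $g(S)=f(S)-\sum_{e\in S}\Delta_e/p_e$ for $S\in\Iin$, and $-\infty$ otherwise. It is diminishing.

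\begin{lemma}\label{lem:net}
Every strategy has profit $\E g(S)$. In particular, $\opt\le\Pi$.
\end{lemma}
\begin{proof}
Whether $e$ is probed is independent of whether it is active. Hence $\Pr[e\in S]=p_e\Pr[e\in P]$, and the expected payment equals $\E\sum_{e\in S}\Delta_e/p_e$.
\end{proof}

If $v=0$ then $\opt=0$, so we assume $v>0$ for the given instance. For disjoint $S$ and $B$ let
\[
\Phi(S,B)=\max_{T\subseteq B}g(S\cup T).
\]
For the net value and feasible $S$, one demand query finds a maximizer. Choose $M>\sum_eg(e)^+-g(S)$, start from the prices $\Delta_e/p_e$, subtract $M$ on $S$, and add $M$ outside $S\cup B$. Any set that omits part of $S$ or leaves $S\cup B$ is then worse than $S$ itself.

\subsection{A general probing strategy}

An \emph{ordering rule} picks the next element as a deterministic function of the elements considered so far and of which of them were added to the solution. It sees neither the scenario nor which probes failed.

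\medskip
\noindent\textbf{\look.} Draw a scenario $R$ containing each $e$ independently with probability $p_e$. Set $S_0=\emptyset$ and $U_0=\N$. For $t=1,\dots,n$:
\begin{enumerate}
\item Let the ordering rule pick $e_t\in U_{t-1}$, and set $U_t=U_{t-1}-e_t$.
\item Compute the \emph{marginal} $m_t=g_{S_{t-1}}(e_t)$ and the \emph{surplus}
\[
s_t=\Phi(S_{t-1}+e_t,\,R\cap U_t)-\Phi(S_{t-1},\,R\cap U_t).
\]
\item Probe $e_t$ if $s_t>0$. Set $S_t=S_{t-1}+e_t$ if $e_t$ was probed and is active, and $S_t=S_{t-1}$ otherwise.
\end{enumerate}
Return $S=S_n$.
\medskip

Since $g$ is diminishing, $s_t\le m_t$. Hence every probe is legal, every added element has positive marginal, and $g(S_t)\ge0$ at all times.

An ordering rule is \emph{$c$-descending}, for $c\ge1$, if $m_{t'}\le c\,m_t$ whenever $t'\ge t$ and $m_t>0$. The \emph{greedy rule} picks a remaining element of largest marginal, breaking ties by index. It is $1$-descending.

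\section{Offline SPP}

For later use we analyze \look\ in slightly greater generality. In this section $g$ is any diminishing function, and $e$ is active with probability $p_e/L$ for some $L\ge1$. The scenario and $\Pi$ still use the probabilities $p_e$. Theorem~\ref{thm:offline} needs only $L=1$.

\subsection{Accounting for the surplus}

Let $Z=\E\sum_t\ind[e_t\in\act]\,s_t^+$. Since $s_t\le m_t$, we have $0\le Z\le\E g(S)$.

\begin{lemma}\label{lem:identity}
For every ordering rule,
\[
\E\sum_t\ind[e_t\in R]\,s_t^+=\Pi-\E g(S)+Z.
\]
\end{lemma}
\begin{proof}
Let $\Phi_t=\Phi(S_t,R\cap U_t)$ and $a_t=\Phi(S_{t-1},R\cap U_t)$. The best completion of $S_{t-1}$ either uses $e_t$ or does not, so $\Phi_{t-1}=a_t+\ind[e_t\in R]\,s_t^+$. By step 3, $\Phi_t=a_t+\ind[e_t\in\act]\,s_t^+$. Sum the differences over $t$, and use $\E\Phi_0=\Pi$ and $\Phi_n=g(S)$.
\end{proof}

\subsection{Bounding the overfitting}

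For $b\ge0$, the \emph{$b$-prefix} of a run consists of all steps before the first one with $0<m_t\le b$. If there is no such step, as when $b=0$, it is the whole run. For $u\ge0$ define:
\begin{itemize}
\item $S^b$, the set of elements added during the $b$-prefix;
\item $C_{u,b}$, the number of steps in the $b$-prefix with $s_t>u$ and $e_t\in R$;
\item $Z_u$, the number of steps in the whole run with $s_t>u$ and $e_t\in\act$.
\end{itemize}
Note that $\int_0^\infty\E Z_u\,du=Z$.

\begin{lemma}\label{lem:decouple}
For every ordering rule and all $u,b\ge0$, $\lambda>0$ and $\delta\in(0,1]$,
\[
\lambda\E C_{u,b}\le L(e^\lambda-1)\E Z_u+\ln(1/\delta)\E|S^b|+\delta\sum_{e:\,g(e)>b}p_e .
\]
\end{lemma}
\begin{proof}
Define
\[
W=\sum_{t\in b\text{-prefix}}\ind[s_t>u]\,\Big(\lambda\ind[e_t\in R]-(e^\lambda-1)p_{e_t}\Big).
\]
For a fixed set $T\subseteq\N$, consider the \emph{scripted run} in which step 3 is replaced by ``add $e_t$ if and only if $e_t\in T$ and $m_t>0$.'' Let $W^T$ be the value of $W$ in this run.

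In a scripted run the order, the sets $S_t$ and the $b$-prefix do not depend on $R$. The surplus $s_t$ depends on $R$ only through $R\cap\{e_{t+1},\dots,e_n\}$. Conditioned on that set, the exponential of the $t$-th term of $W^T$ has expectation at most $1$, because $1+p(e^\lambda-1)\le\exp(p(e^\lambda-1))$. Averaging first over whether $e_1\in R$, then over whether $e_2\in R$, and so on, we get
\[
\E_R\exp(W^T)\le1 .
\]

The actual run and the run scripted by $S^b$ agree throughout the $b$-prefix. They are in the same state when it ends, so it ends at the same step in both. Thus $W=W^{S^b}$. Each element of $S^b$ was added with marginal greater than $b$, so $S^b$ is a subset of $\act_b=\{e\in\act:g(e)>b\}$. Since $R$ is independent of $\act$,
\[
\E\big[\delta^{|S^b|}\exp(W)\,\big|\,\act\big]\le\sum_{T\subseteq\act_b}\delta^{|T|}\,\E_R\exp(W^T)\le(1+\delta)^{|\act_b|}.
\]
Take logarithms, apply Jensen's inequality and average over $\act$. This gives
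\[
\E W\le\ln(1/\delta)\E|S^b|+\delta\E|\act_b|\le\ln(1/\delta)\E|S^b|+\delta\sum_{e:\,g(e)>b}p_e .
\]

Finally, $e_t$ and $s_t$ are determined before the activity of $e_t$ is examined. Therefore $\E\sum_{t=1}^n\ind[s_t>u]\,p_{e_t}=L\E Z_u$, and so $\E W\ge\lambda\E C_{u,b}-L(e^\lambda-1)\E Z_u$.
\end{proof}

\subsection{Approximation Guarantees}

\begin{lemma}\label{lem:main}
Suppose the ordering rule is $c$-descending and $\sum_ep_eg(e)^+\le\kappa\Pi$ with $\kappa\ge1$. Then for every $\lambda>1$,
\[
\Pi\le\frac{L(e^\lambda-1)+c\ln(c\kappa)}{\lambda-1}\,\E g(S).
\]
\end{lemma}
\begin{proof}
Every step outside the $(u/c)$-prefix has $s_t\le m_t\le u$. Hence
\[
\int_0^\infty C_{u,u/c}\,du=\sum_t\ind[e_t\in R]\,s_t^+ .
\]
An element added with marginal $m$ lies in $S^{u/c}$ only if $u<cm$, so $\int_0^\infty|S^{u/c}|\,du\le c\,g(S)$. Apply Lemma~\ref{lem:decouple} with $b=u/c$ and $\delta=1/(c\kappa)$, and integrate over $u$. By Lemma~\ref{lem:identity},
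\[
\lambda\big(\Pi-\E g(S)+Z\big)\le L(e^\lambda-1)Z+c\ln(c\kappa)\E g(S)+\Pi .
\]
Since $L(e^\lambda-1)\ge\lambda$ and $Z\le\E g(S)$, the inequality remains true when $Z$ is replaced by $\E g(S)$ on both sides. Rearranging gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:offline}]
Run \look\ on the net value with the greedy rule. Each step uses at most two demand queries. By~\eqref{eq:v}, Lemma~\ref{lem:main} applies with $c=L=1$ and $\kappa=n$. By Lemma~\ref{lem:net}, the profit is at least $\Pi/\rho(n)\ge\opt/\rho(n)$.
\end{proof}

\section{Online SPP}

We now prove Theorem~\ref{thm:online}. Let $g$ be the net value. Put $D=\lceil\log_2(2n^3)\rceil$ and $w_i=2nv\cdot2^{-i}$ for $0\le i\le D$. By~\eqref{eq:v}, elements added with marginal at most $w_D$ contribute at most $nw_D\le\Pi/n$ in total.

Call $e$ \emph{heavy} if $g(e)>w_0$, and \emph{light} otherwise. Let $\Gamma=\sum_{e\text{ heavy}}p_eg(e)$. A heavy element has $p_e<1/(2n)$. The \emph{heavy strategy} probes heavy elements as they arrive until one is active. In any order it reaches each of them with probability at least $1/2$, so it earns at least $\Gamma/2$.

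\subsection{Random order}

Let $\Pi_{\mathrm{light}}$ be the prophet value of the light elements, so that $\Pi\le\Gamma+\Pi_{\mathrm{light}}$. It suffices to earn $\Omega(\Pi_{\mathrm{light}}/\log n)-2\Pi/n$, and then to toss a coin between this strategy and the heavy one.

\medskip
\noindent\textbf{An auxiliary instance.} Let $k=n^3$. Replace each light $e$ by copies $(e,1),\dots,(e,k)$. Each copy has scenario probability $p_e/k$ and activation probability $a_e=p_e/(kD)$. A set of copies of distinct elements inherits its value from $g$, and all other sets are infeasible. This function is diminishing.

The scenario contains a copy of $e$ with probability at least $p_e/2$. By~\eqref{eq:sample}, the new prophet value is at least $\Pi_{\mathrm{light}}/2$, and we may take $\kappa=2n$.

The ordering rule scans the \emph{slots} $(i,j)\in[D]\times[k]$ in lexicographic order. In slot $(i,j)$ it goes through the remaining copies $(e,j)$ by index and picks those whose current marginal exceeds $w_i$. After the last slot it continues greedily. During the slots $(i,\cdot)$ all remaining marginals are at most $2w_i$, so the rule is $2$-descending. Lemma~\ref{lem:main} with $L=D$ and $\lambda=2$ shows that \look\ earns $\Omega(\Pi_{\mathrm{light}}/\log n)$. Stopping after the last slot loses at most $\Pi/n$.

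\medskip
\noindent\textbf{Simulation.} Give each element an independent uniformly random slot. Suppose \look\ asks to probe a copy of $e$, and $r$ earlier requests concerning $e$ were answered ``inactive.'' If the current slot is the slot of $e$, then with probability $(1-a_e)^r$ we probe $e$ and report the result. In all other cases we answer ``inactive.''

The requests concerning $e$ occur in distinct slots. Their success events are therefore disjoint, with probabilities $a_e,\ a_e(1-a_e),\ a_e(1-a_e)^2,\dots$. Different elements use independent randomness. So each request succeeds with conditional probability exactly $a_e$, as the auxiliary instance requires.

To run this online, draw $n$ independent uniform slots, sort them, and give them to the elements in order of arrival. This produces the required distribution. If the slots are distinct, we can process each slot when its element, if it has one, arrives. If two slots coincide we do nothing. That event has probability at most $1/n$ and is independent of $\act$, so it costs at most $\Pi/n$. This proves the random-order bound.

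\subsection{Adversarial order}

Consider the offline strategy of Theorem~\ref{thm:offline}. For $i\in[D]$, let $\Gamma_i$ be the expected sum of those marginals of added elements that lie in $(w_i,2w_i]$. Then
\[
\Gamma+\sum_{i=1}^D\Gamma_i\ge\frac{\Pi}{\rho(n)}-\frac{\Pi}{n}.
\]
For each $i$ we give an online strategy that earns $\Gamma_i/(6\rho(3n))$. Choosing uniformly among these and the heavy strategy proves the bound.

Write $w=w_i$. Before any arrivals, simulate the offline strategy with imaginary outcomes until all remaining marginals are at most $2w$. Let $F$ be its solution at that point, and let $\N'$ be the set of remaining elements with $g_F(e)>w$. On $\N'$ define the diminishing function
\[
g'(T)=g_F(T)-\tfrac w2|T|,
\]
and let $\Pi'$ be its prophet value. Had the simulation continued, the elements added with marginals in $(w,2w]$ would have formed an active set $T\subseteq\N'$ with $g'(T)\ge g_F(T)/2$. The outcomes on $\N'$ have not been examined, so $\E\Pi'\ge\Gamma_i/2$.

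Now condition on $F$ and $\N'$. Run \look\ on $g'$ in the order of arrival, with a fresh scenario and real probes. Its output $S$ is feasible and satisfies $g(S)\ge g'(S)+\frac w2|S|$, where both terms are non-negative.

All surpluses are at most $3w/2$. Integrate Lemma~\ref{lem:decouple} over $u\in[0,3w/2]$, with $b=0$, $L=1$ and $\delta=1/(3n)$. Together with Lemma~\ref{lem:identity} this gives
\[
\lambda\big(\Pi'-\E g'(S)+Z\big)\le(e^\lambda-1)Z+\tfrac{3w}2\ln(3n)\E|S|+\tfrac{w}{2n}\sum_{e\in\N'}p_e .
\]
The last term is at most $\Pi'$, since $p_ew/2\le p_eg'(e)\le\Pi'$ for every $e\in\N'$. Using $Z\le\E g'(S)$ as before,
\[
(\lambda-1)\Pi'\le\big(e^\lambda-1+3\ln(3n)\big)\E g(S).
\]
Hence $\E g(S)\ge\Pi'/(3\rho(3n))$. This completes the proof of Theorem~\ref{thm:online}. \qed

\section{Price of Information without Frugality}

\begin{proof}[Proof of Theorem~\ref{thm:poi}]
We start from the standard amortization of Kleinberg et al.~\cite{KWW} and Singla~\cite{Sin}. Let $\sigma_e$ be the smallest solution of $\E(X_e-\sigma_e)^+=\Delta_e$, and let $Y_e=\min\{X_e,\sigma_e\}$. The decision to open a box is independent of its value, so every strategy has expected utility
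\begin{equation}\label{eq:kww}
\E\Big[h(I)+\sum_{e\in I}Y_e-\sum_{e\in P\setminus I}(X_e-\sigma_e)^+\Big].
\end{equation}
The optimum is therefore at most $V=\E\max_{I\in\I}\big(h(I)+\sum_{e\in I}Y_e\big)$.

\medskip
\noindent\textbf{An auxiliary instance.} Let $\eta=1/\ln n$, with $n$ large. Create a \emph{slice} $(e,y)$ for every $y$ in the support of $Y_e$ with $\Pr[Y_e\le y]\ge\eta$. It is independently active with probability
\[
p_{e,y}=\Pr[Y_e=y\mid Y_e\le y].
\]
A set of slices from distinct boxes forming a set $I\in\I$ has value $h(I)$ plus the sum of its labels $y$. All other sets are infeasible. This function $g$ is diminishing. One oracle call computes $\Phi$, since only the best available slice of each box matters.

The largest active label of box $e$ is distributed as $Y_e$, except that a lowest part of probability less than $\eta$ is replaced by $-\infty$. This stochastically dominates $Y_e$ replaced by $-\infty$ independently with probability $\eta$. By~\eqref{eq:sample}, $\Pi\ge(1-\eta)V$.

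Also $p_{e,y}\le\Pr[Y_e=y]/\eta$, so $\sum_{e,y}p_{e,y}\,g((e,y))^+\le nV/\eta$. Lemma~\ref{lem:main} thus applies with $\kappa=2n\ln n$. With the greedy rule, \look\ earns at least $(1-\eta)V/\rho(2n\ln n)$.

\medskip
\noindent\textbf{Simulation.} The greedy rule requests the slices of a box $e$ in decreasing order $y_1>y_2>\cdots$, possibly skipping some, and requests no more after a success. Let
\[
c_i=1-\prod_{j\le i}(1-p_{e,y_j})\le\Pr[Y_e\ge y_i].
\]
Draw $\theta_e$ uniformly from $(0,1)$ in advance. When $Y_e=y$, put $\xi_e=\Pr[Y_e>y]+\theta_e\Pr[Y_e=y]$. The variables $\xi_e$ are independent and uniform on $(0,1)$. We answer the $i$-th request ``active,'' and select box $e$, if and only if $\xi_e\le c_i$. Each request then succeeds with the correct conditional probability, and a success implies $Y_e\ge y_i$.

We always have $\xi_e\ge\theta_e\Pr[Y_e=\sigma_e]$. So we need not open the box until the first request with $c_i\ge\theta_e\Pr[Y_e=\sigma_e]$, and we open it then. If we find $X_e>\sigma_e$, then $\xi_e=\theta_e\Pr[Y_e=\sigma_e]\le c_i$ and the box is selected. The last sum in~\eqref{eq:kww} therefore vanishes, and the expected utility is at least $\E g(S)$.
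\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

We prove Theorem~\ref{thm:lower}. The first step is to observe that prices can imitate any downward-closed constraint.

\begin{lemma}\label{lem:encode}
Let $\J$ be a non-empty downward-closed family and let $p\in(0,1]$. There is an unconstrained SPP instance with monotone submodular $f$, equal prices and $p_e=p$ whose net value is $g(S)=|S|$ for $S\in\J$ and $g(S)=-3^{|S|}$ otherwise.
\end{lemma}
\begin{proof}
Let $S\subsetneq T$ and $e\notin T$. If $S+e\in\J$, then $g_S(e)=1\ge g_T(e)$. Otherwise $T+e\notin\J$, and
\[
g_T(e)\le-2\cdot3^{|T|}\le-3^{|S|+1}-|S|\le g_S(e).
\]
So $g$ is submodular. Take $f(S)=g(S)+2\cdot3^n|S|$ and $\Delta_e=2\cdot3^np$.
\end{proof}

\subsection{Obtaining a family of decoys}

Set
\[
K=\lceil n^{\eps/2}\rceil,\quad d=\lceil\ln n\rceil,\quad p=1/d,\quad j_0=\lceil K/d\rceil,\quad \ell=\lfloor n/(6dK)\rfloor .
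\]
A ranking of $\N$ determines $K$ disjoint \emph{windows}. For $j\le j_0$, window $j$ is the element in position $j$. For $j_0<j\le K$, it consists of the elements in positions $(j-1)\ell+1,\dots,j\ell$.

\begin{lemma}\label{lem:decoys}
There are a family of sets of size at most $K$, called \emph{decoys}, and integers
\[
s\le(1+o(1))\frac{K\ln\ln n}{\ln(n/K)},\qquad r=O\big(\sqrt{\ln\ln n}\big),
\]
such that:
\begin{enumerate}
\item[(i)] for every ranking, some decoy meets every window;
\item[(ii)] every set of $s$ elements lies in fewer than $r$ decoys.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $M=\lceil n^{2+j_0}(20d)^K\rceil$ independent decoys, each formed by $K$ independent uniform draws from $\N$. Note that $\ln M=K(\ln\ln n+O(1))$.

For a fixed ranking and large $n$, one decoy meets all windows with probability
\[
\frac{K!\,\ell^{K-j_0}}{n^K}\ge n^{-j_0}\Big(\frac{K\ell}{en}\Big)^K\ge n^{-j_0}(20d)^{-K}.
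\]
So (i) fails with probability at most $n!\,e^{-n^2}$.

Let $\eta=(\ln\ln n)^{-1/2}$, $s=\lceil(1+\eta)\ln M/\ln(n/K)\rceil$ and $r=\lceil4/\eta\rceil$. Then $M(K/n)^s\le M^{-\eta}$, and $n^s\le M^3$ for large $n$. A decoy contains a given $s$-set with probability at most $(K/n)^s$. So (ii) fails with probability at most $n^s(M(K/n)^s)^r\le1/M$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\J_0$ consist of all subsets of decoys. Let $H$ be a uniformly random set of $dK$ elements, and put
\[
\J_H=\J_0\cup\{T\subseteq H:|T|\le K\}.
\]
Lemma~\ref{lem:encode} turns these families into a \emph{base instance} and a \emph{planted instance}, with net values $g_0\le g_H\le K$. In the planted instance, probing $H$ until $K$ successes occur earns
\[
\E\min\{K,\mathrm{Bin}(dK,1/d)\}\ge K-\sqrt K .
\]

\medskip
\noindent\textbf{The base instance is poor.} Consider the moment at which a strategy's solution first has $s$ elements. By (ii), a final solution in $\J_0$ must lie within a set of at most $rK$ elements that is determined at this moment. In expectation at most $prK$ of its unprobed elements are active. Hence every strategy satisfies
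\[
\E g_0(S)^+\le s+prK\le(1+o(1))\frac{K\ln\ln n}{(1-\eps/2)\ln n}.
\]

\medskip
\noindent\textbf{A query rarely notices $H$.} We show that any fixed query has different answers in the two instances with probability at most $2^{-j_0}$.

By (i), all sets of size at most $j_0$ lie in $\J_0$. So a value query can differ only on a subset of $H$ with more than $j_0$ elements. This has probability at most $(dK/n)^{j_0}\le2^{-j_0}$.

For a demand query $q$, rank the elements by increasing $q_e$. The probability that, for some $j_0<j\le K$, the set $H$ has at least $j$ elements in the first $j\ell$ positions is at most
\[
\sum_{j>j_0}\binom{dK}{j}\Big(\frac{j\ell}{n}\Big)^j\le\sum_{j>j_0}(e/6)^j\le2^{-j_0}.
\]
Suppose this does not happen. Then for every $j\le K$, the $j$-th cheapest element of $H$ is no cheaper than any element of window $j$. Given $T\subseteq H$ with $|T|\le K$, take one element of the decoy from (i) in each of the first $|T|$ windows. This gives a set in $\J_0$ of the same size as $T$ and of no greater price. The optimal value of the query is therefore the same in both instances. We let the planted oracle return the base oracle's answer whenever that answer is optimal.

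\medskip
\noindent\textbf{Conclusion.} Take a strategy that makes at most $Q=2^{n^{\eps/3}}$ queries, and append a value query for its final solution. Fix $\act$ and the strategy's coins. Its queries in the base instance do not depend on $H$, so the two runs are identical except with probability $(Q+1)2^{-j_0}$. By Lemma~\ref{lem:net}, its profit in the planted instance, averaged over $H$, is at most
\[
(1+o(1))\frac{K\ln\ln n}{(1-\eps/2)\ln n}+K(Q+1)2^{-j_0}.
\]
The second term is $o(1)$, and $1/(1-\eps/2)<1+\eps$. So for some $H$ the strategy is not a $(1+\eps)\ln\ln n/\ln n$-approximation. \qed

\section{Outer Constraints}

\begin{proof}[Proof of Theorem~\ref{thm:outer}(a)]
Suppose at most $B\ge1$ probes are allowed. We may replace $\Iin$ by $\Iin\cap\Iout$, and we have $v\le\opt\le nv$. For $\mu>0$, let $g^\mu$ and $\Pi^\mu$ be the net value and the prophet value after every price is raised by $\mu$. Then $\opt\le\Pi^\mu+\mu B$.

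Run the strategy of Theorem~\ref{thm:offline} on $g^\mu$, and halt after $B$ probes. Let $\tau$ be the probability of making $B$ probes, and let $a=\E g^\mu(S)\ge0$. Since $g^\mu$ is diminishing, continuing from any halted state would earn at most $\Pi^\mu$ in expectation. Thus $a+\tau\Pi^\mu\ge\Pi^\mu/\rho(n)$. At the true prices the profit is at least
\[
a+\tau\mu B\ge\min\{\Pi^\mu,\mu B\}/\rho(n).
\]

One of the candidates $\mu B=2^iv/4$, for $0\le i\le\lceil\log_2n\rceil$, lies in $[\opt/4,\opt/2]$. For that candidate the minimum is at least $\opt/4$. To find a good candidate, number the elements, let $R_{>e}$ be the part of a scenario after $e$, and write
\[
\Pi^\mu=\sum_e\E\Big[p_e\big(\Phi(\emptyset,R_{>e}+e)-\Phi(\emptyset,R_{>e})\big)\Big],
\]
where $\Phi$ refers to $g^\mu$. Each bracketed variable lies in $[0,v]$. By Hoeffding's inequality, polynomially many samples estimate every candidate's $\Pi^\mu$ to within $v/16$, with probability at least $1/2$ overall. In that event, the candidate with the best estimated minimum has true minimum at least $\opt/8$. Every candidate has non-negative profit, so the claim follows.
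\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:outer}(b)]
Let $n=K^4$ and $j=\lceil n^{\eps/2}\rceil$. Split $\N$ into $K$ classes of size $K^3$, and allow $K$ probes in each class. Set $p_e=1/K$, $\Delta_e=0$ and $f(S)=|S|$.

In the base instance, a set belongs to $\Iin$ if all but at most $j$ of its elements lie in one class. A given class yields $j$ or more successes with probability at most $1/j!$. So for large $n$, no strategy earns more than $2j+1$.

In the planted instance, $H$ contains $K$ uniformly random elements of each class, chosen independently across classes. We add to $\Iin$ all subsets of $H$ of size at most $K$. Probing $H$ until $K$ successes occur earns at least $K-\sqrt K$.

A fixed membership query distinguishes the instances with probability at most $K^{-2j}\le1/j!$. For a demand query, let $E$ be the set of the $K^2$ cheapest elements. Except with probability $\binom{K^2}{j}K^{-2j}\le1/j!$, we have $|H\cap E|\le j$.

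Suppose so, and let $T\subseteq H$ with $j<|T|\le K$. Some class has at least $K$ elements in $E$. Take the $j$ cheapest elements of $\N$ together with $|T|-j$ further elements of $E$ from that class. This set satisfies both constraints of the base instance, has size $|T|$, and costs no more than $T$. So the base answer is also optimal in the planted instance.

As in Section~\ref{sec:lower}, a strategy that makes $Q\le2^{n^{\eps/3}}$ queries earns at most $2j+1+nQ/j!=O(n^{\eps/2})$ on average over $H$. For large $n$ this is less than $n^{\eps-1/4}(K-\sqrt K)$.
\end{proof}

\end{document}
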